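# AngularMuown Pays a Sharp Worst-Case Price for Leaving the Tangent Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** AngularMuown orthogonalizes a momentum of Riemannian gradients, takes a step, and renormalizes the rows. Its known $O(r\Delta L\sigma^2\varepsilon^{-4})$ guarantee, with $r=\min\{m,n\}$, concerns an idealized variant whose steps are tangent to the oblique manifold. We show that the guarantee does not extend to the original directional update, and we determine what replaces it under the same assumptions. With exact orthogonalization, $r$ above an absolute constant, $\Delta\le L$ and small $\varepsilon$, the optimally tuned worst-case complexity is $\Theta(r^{3/2}\Delta L\sigma^2\varepsilon^{-4})$. Without noise, the best width-independent complexity for square matrices is $\Theta(\Delta L^2\varepsilon^{-3})$, against $O(\Delta L\varepsilon^{-2})$ for the idealized variant. The lower bound covers every momentum parameter and every prescribed schedule with steps at most $1/2$. With noise, the schedule must be nonincreasing after a warm-up. The upper bound rests on a geometric fact: for square matrices, a renormalized step of spectral norm $\delta$ can be bridged by four tangent steps of spectral norm $O(\sqrt\delta)$.

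## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. Muown (Lion et al., 2026) applies this update to the row directions alone. Hübler, Lion, Orvieto and He (2026), henceforth HLOH, keep these directions at unit norm and schedule their angular step size explicitly. The resulting optimizer, AngularMuown, performs strongly in language-model pre-training. Its directional update is Algorithm 1.

> **Algorithm 1** (Directional AngularMuown update)
>
> **Require:** $U_1$ with unit rows, $M_0=0$, momentum $\beta\in[0,1)$, step sizes $\eta_t$
>
> 1. $\hat G_t\gets$ stochastic Riemannian gradient at $U_t$
> 2. $M_t\gets\beta M_{t-1}+\hat G_t$
> 3. $O_t\gets\operatorname{Orth}(\hat G_t+\beta M_t)$
> 4. $U_{t+1}\gets\operatorname{RowNormalize}(U_t-\eta_tO_t)$

Here $\eta_t$ is the product of the learning rate, the angular multiplier and the shape scale.

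The convergence theorem of HLOH is about a different method. It replaces line 3 by a linear minimization over *tangent* matrices of spectral norm at most one, which is a semidefinite program. The polar factor is much cheaper. It is generally not tangent, but line 4 removes its radial part, so one may expect the same guarantee to hold.

We show that it does not. Removing the radial part can move all rows in one common direction, and such a motion is large in spectral norm. With the shape scale $s=\sqrt{\max\{1,m/n\}}$, the cost is the factor

$$\rho:=\min\Big\{\sqrt r,\ \frac{sL}{\varepsilon}\Big\}\qquad\text{in}\qquad T_\star:=\rho\,\frac{\Delta L}{\varepsilon^2}\Big(1+\frac{r\sigma^2}{\varepsilon^2}\Big).\tag{1}$$

**Contributions.** We work under the assumptions of HLOH, with fixed row magnitudes and exact orthogonalization.

- For $n\ge3$, we show that smoothness along tangent steps implies Hölder-$\frac12$ continuity of the gradient along ambient steps. The constant depends on the dimensions only through $s$ (Section 3.2).
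- For $n\ge3$ and $\varepsilon\le\min\{\Delta,L\}$, we prove that Algorithm 1 reaches an $\varepsilon$-stationary point in $O(T_\star)$ steps, even in nuclear norm (Section 3.3).
- Our main result is that $\Omega(T_\star)$ steps are necessary, even in Frobenius norm (Section 3.4). It holds for large $r$, $\varepsilon\ll\Delta\le L$ and $\log(1+r\sigma^2/\varepsilon^2)\ll L/\varepsilon$. It covers every $\beta$ and every prescribed schedule in $(0,\frac12]$ that is nonincreasing after a warm-up. Without noise, monotonicity is not needed.

## 2 Motivation

Let $U$ have the $m=2k$ rows $(e_0\pm e_i)/\sqrt2$ for $i=1,\dots,k$, and consider the mean of its first column. A tangent step of spectral norm $\alpha$ changes this mean by at most $\alpha/\sqrt m+\alpha^2/2$. The first term comes from the step and the second from renormalization.

The matrix with rows $e_0\mp e_i$ is tangent at $U$. Its polar factor has rows $e_0/\sqrt m\mp e_i/\sqrt2$. A step of size $\eta$ along this factor hardly touches the first column, but it changes every row norm by $\Theta(\eta)$. After renormalization, the mean has therefore moved by $\Theta(\eta)$.

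A smooth loss can thus contain ripples in this coordinate that tangent steps resolve and Algorithm 1 jumps over. Ripples of slope $\varepsilon$ are allowed once they are as wide as the effect of a tangent step of size $\varepsilon/L$. That width is $\varepsilon/(L\sqrt m)+\varepsilon^2/L^2$, and its two terms give the two branches of $\rho$.

## 3 The Complexity of AngularMuown

### 3.1 Setting

Let $\mathcal M$ be the set of $m\times n$ matrices with unit rows, and let $\Pi$ denote row normalization. A matrix $A$ is tangent at $U$ if $\langle A_i,U_i\rangle=0$ for every row $i$. We write $G(U)$ for the Riemannian gradient of a $C^1$ loss $\mathcal L:\mathcal M\to\mathbb R$. For a compact SVD $X\Sigma Y^\top$ we set $\operatorname{Orth}(X\Sigma Y^\top)=XY^\top$, and $\operatorname{Orth}(0)=0$. The spectral, nuclear and Frobenius norms are $\|\cdot\|_{S_\infty}$, $\|\cdot\|_{S_1}$ and $\|\cdot\|_F$. Note that $s^2=m/r$.

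The assumptions of HLOH are the following.

- **(A1)** $\mathcal L(U_1)-\inf\mathcal L\le\Delta$.
- **(A2)** For all $U\in\mathcal M$, all $A$ tangent at $U$, and $U'=\Pi(U+A)$,
$$\mathcal L(U')\le\mathcal L(U)+\langle G(U),A\rangle+\tfrac L2\|A\|_{S_\infty}^2,\qquad\|G(U')-G(U)\|_{S_1}\le L\|A\|_{S_\infty}.$$
- **(A3)** The oracle is unbiased, and $\mathbb E\|\hat G-G(U)\|_F^2\le\sigma^2$ at every $U$.

### 3.2 From Ambient Steps to Tangent Steps

Assumption (A2) only mentions tangent steps. The next proposition converts it into a statement about the steps of Algorithm 1.

**Proposition 3.1 (Ambient modulus).** *Let $n\ge3$ and let (A2) hold. If $U\in\mathcal M$ and $\|B\|_{S_\infty}\le\delta\le\frac14$, then*
$$\|G(\Pi(U+B))-G(U)\|_{S_1}\le\omega(\delta):=12L\min\{\sqrt r\,\delta,\ \sqrt{s\delta}\}.$$

*Proof.* We have $\Pi(U+B)=\Pi(U+A)$ for the tangent matrix with rows $(B_i-\langle B_i,U_i\rangle U_i)/(1+\langle B_i,U_i\rangle)$. Since $\|A\|_F\le\frac43\sqrt r\delta$, the first bound follows.

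For the second bound, let $R_i$ be the point of the segment $[U_i,U_i+B_i]$ closest to the origin, so $\frac34\le|R_i|\le1$. Both $U$ and $U+B$ have the form $R+X$, where $\langle X_i,R_i\rangle\ge0$ and $X$ is $B$ with its rows scaled by numbers in $[-1,1]$. We connect $R$ to each such $R+X$ by two steps.

Put $\alpha_i^2=\langle X_i,R_i\rangle$. Then $\alpha_i^2\le\delta$ and $\sum_i\alpha_i^2\le\sqrt{mr}\,\delta$. Sort the rows by decreasing $\alpha_i$ and split them into consecutive groups of $n-2$, the last possibly smaller. Within each group, choose orthonormal vectors $v_i\perp R_i,X_i$ one at a time. Each choice faces at most $n-1$ linear constraints. The matrix $A$ with rows $\alpha_iv_i$ satisfies
$$\|A\|_{S_\infty}^2\le\sum_{\text{groups}}\max_{i\in\text{group}}\alpha_i^2\le\delta+\frac{\sqrt{mr}\,\delta}{n-2}\le4s\delta.$$

Moreover, $A_i\perp R_i$ and $\langle X_i-A_i,R_i+A_i\rangle=\langle X_i,R_i\rangle-\alpha_i^2=0$. Both steps of $R\to R+A\to R+X$ thus become tangent steps after division by the current row norms, which are at least $\frac34$. By (A2), the gradient changes by at most $\frac43L(2+\frac52)\sqrt{s\delta}=6L\sqrt{s\delta}$. Adding the bounds for the two choices of $X$ gives the claim. ∎

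### 3.3 Convergence Guarantee

**Theorem 3.2 (Convergence Guarantee).** *Let $n\ge3$, let (A1)–(A3) hold, and let $0<\varepsilon\le\min\{\Delta,L\}$. Run Algorithm 1 with*
$$\tau=\Big\lceil1+\frac{54^2r\sigma^2}{\varepsilon^2}\Big\rceil,\qquad\beta=1-\frac1\tau,\qquad\eta_t\equiv\eta=\frac{10^{-6}\varepsilon}{L\rho\tau}.$$
*Then $\frac1T\sum_{t=1}^T\mathbb E\|G(U_t)\|_{S_1}\le\varepsilon$ for all $T\ge9\Delta/(2\eta\varepsilon)$, and this threshold is $O(T_\star)$.*

The proof is in Appendix A. It applies Proposition 3.1 to a whole momentum window at once, because summing the square-root modulus over single steps would lose a factor $\sqrt\tau$.

### 3.4 Lower Bound

**Theorem 3.3 (Lower Bound).** *There are absolute constants $c>0$ and $r_0$ with the following property. Let*
$$r\ge r_0,\qquad0<\varepsilon\le c\Delta,\qquad\Delta\le L,\qquad\log(1+r\sigma^2/\varepsilon^2)\le cL/\varepsilon.$$
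*Put $T_0=c\rho\Delta L/\varepsilon^2$. Fix any $T\le cT_\star$, any $\beta\in[0,1)$, and any step sizes $\eta_1,\dots,\eta_T\in(0,\frac12]$ that are nonincreasing for $t>T_0$. Then there are a loss, an oracle and an initial point satisfying (A1)–(A3) for which Algorithm 1 obeys*
$$\mathbb P\Big(\min_{t\le T}\|G(U_t)\|_F\ge4\varepsilon\Big)\ge\frac12.$$
*If $\sigma=0$, then $T\le T_0$, so no monotonicity is required, and the event holds surely.*

The theorem covers constant step sizes. It also covers the inverse-polynomial multiplier of HLOH combined with a warmup-stable-decay schedule whose warm-up lasts at most $T_0$ steps. Since $\|\cdot\|_F\le\|\cdot\|_{S_1}$, Theorems 3.2 and 3.3 match in both norms.

**Table 1.** Complexity of Frobenius stationarity in the range of Theorem 3.3.

| Regime | Idealized variant (HLOH) | Algorithm 1, optimally tuned |
|---|---|---|
| $\sigma>0$, $\varepsilon\to0$ | $O(r\Delta L\sigma^2\varepsilon^{-4})$ | $\Theta(r^{3/2}\Delta L\sigma^2\varepsilon^{-4})$ |
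| $\sigma=0$, $\sqrt r\le sL/\varepsilon$ | $O(\Delta L\varepsilon^{-2})$ | $\Theta(\sqrt r\,\Delta L\varepsilon^{-2})$ |
| $\sigma=0$, $\sqrt r\ge sL/\varepsilon$ | $O(\Delta L\varepsilon^{-2})$ | $\Theta(s\,\Delta L^2\varepsilon^{-3})$ |

The proof is in Appendix B. One row travels around a circle and sees a gradient of constant length at every iterate. The remaining rows carry coordinates like the one in Section 2, and they undo the progress of the first row. How they do so depends on the step size.

- Large steps jump up a fine staircase, landing only where it is flat.
- Intermediate steps climb a ratchet driven by the noise. The oracle hides each short slope with constant probability, and the gain is then locked in.
- Small steps make real progress, but too little of it. A counter records how far the phase has wound around the circle, which lets a long slope fit into a compact manifold.

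## 4 Related Work

**Spectral descent on manifolds.** The closest result is the theorem of HLOH. Yang and Lai (2026) analyze an ambient linear minimization followed by projection, with smoothness measured in the Euclidean norm. For the spectral norm on $\mathcal M$, their method is Algorithm 1 with $\beta=0$, so Theorem 3.3 applies to it. Li et al. (2026) and Solonko et al. (2026) derive closed-form tangent steps on other manifolds. Andriianov et al. (2026) bound the one-step loss from projecting a polar factor on the fixed-rank manifold. We know of no earlier complexity separation between the two updates on $\mathcal M$.

**Lower bounds for Muon-type methods.** Without constraints, Muon attains the optimal complexity $r\Delta L\sigma^2\varepsilon^{-4}$ for nuclear-norm stationarity (Hübler, Pethick and Sra, 2026; Zhang and Lin, 2026a). Our bound is larger by the factor $\rho$. Zhang and Lin (2026b) show that NorMuon, which normalizes the rows of the *update*, loses a tight factor $m$ without noise, and they leave the stochastic lower bound open. There, the update loses alignment with the gradient. Here, the rows of the *iterate* are normalized and first-order alignment is preserved.

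**Proof techniques.** Appendix A follows the momentum analysis of Cutkosky and Mehta (2020). Fitting a loss to prescribed gradients along a trajectory goes back at least to Cartis, Gould and Toint (2010), and Zhang and Lin (2026b) also keep the gradient fixed along the iterates. Hiding a gradient behind a rare large sample is the device of Arjevani et al. (2023). Karimireddy et al. (2019) use skewed noise against sign descent. Our counter is a quantitative version of Whitney's (1935) function that is not constant on a connected set of critical points. The square root in Proposition 3.1 resembles the one in the ball-box theorem of sub-Riemannian geometry.

## 5 Conclusion and Limitations

In the range of Theorem 3.3, the guarantee of HLOH extends to Algorithm 1 with the extra factor $\min\{\sqrt r,sL/\varepsilon\}$, and with no smaller factor up to constants.

The lower bound is a worst-case statement and does not contradict the empirical results for AngularMuown. The hard instance depends on the schedule and the momentum, and it starts from strongly correlated rows. It also uses the sensitivity of the exact polar factor to tiny gradients. We make no claim for a fixed number of Newton–Schulz iterations, for step sizes that adapt to the gradients, or for trained row magnitudes. The constants are not optimized, and $r_0$ is large.

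## A Proof of Theorem 3.2

**Notation.** Write $G_t=G(U_t)$ and $Z_t=1+\beta+\dots+\beta^t$. Then
$$N_t:=(\hat G_t+\beta M_t)/Z_t=\sum_{j\le t}\lambda_{tj}\hat G_j$$
is a convex combination, with $\lambda_{tt}=(1+\beta)/Z_t$ and $\lambda_{tj}=\beta^{t-j+1}/Z_t$ for $j<t$. Since Riemannian gradients are tangent, the chain rule gives
$$\frac{d}{du}\mathcal L(\Pi(U+uB))=\langle G(\Pi(U+uB)),D_uB\rangle,\qquad D_u=\operatorname{Diag}\big(1/|U_i+uB_i|\big).\tag{2}$$

**Lemma A.1 (Descent Lemma).**
$$\mathcal L(U_{t+1})-\mathcal L(U_t)\le-\eta\Big(\tfrac23\|G_t\|_{S_1}-2\|N_t-G_t\|_{S_1}-\tfrac43\omega(\eta)\Big).$$

*Proof.* Take $B=-O_t$ and $u\le\eta\le\frac14$ in (2), so that $\|D_u-I\|_{S_\infty}\le\frac13$. By Proposition 3.1, the derivative is at most $-\langle G_t,O_t\rangle+\frac13\|G_t\|_{S_1}+\frac43\omega(\eta)$. Since $\langle N_t,O_t\rangle=\|N_t\|_{S_1}$, we have $\langle G_t,O_t\rangle\ge\|G_t\|_{S_1}-2\|N_t-G_t\|_{S_1}$. Integrate over $u$. ∎

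**Lemma A.2 (Deviation Bound).** *For $T\ge\tau$,*
$$\frac1T\sum_{t\le T}\mathbb E\|N_t-G_t\|_{S_1}\le2\omega(2\eta\tau)+6\sigma\sqrt{r/\tau}.$$

*Proof.* Fix $j$, and define $R_j=U_j$ and $R_{l+1}=R_l-\eta\operatorname{Diag}(|R_{l,i}|)O_l$. Then $\Pi(R_l)=U_l$, and the rows of $R_l$ have norm at most $(1+\eta)^{l-j}$. For $t-j\le\tau$, this gives
$$\|R_t-U_j\|_{S_\infty}\le(1+\eta)^\tau-1\le2\eta\tau.$$
Proposition 3.1 therefore yields $\|G_t-G_j\|_{S_1}\le\lceil(t-j)/\tau\rceil\,\omega(2\eta\tau)$ for all $j\le t$. The mean lag $\sum_j\lambda_{tj}(t-j)$ is at most that of the untruncated geometric weights, which is $\beta\tau$. Hence $\|\sum_j\lambda_{tj}G_j-G_t\|_{S_1}\le2\omega(2\eta\tau)$.

Next, $Z_t\ge\frac12\min\{t,\tau\}$, so $\sum_j\lambda_{tj}^2\le4/\min\{t,\tau\}$. The errors $\hat G_j-G_j$ are martingale differences. Their weighted sum thus has expected nuclear norm at most $2\sigma\sqrt{r/\min\{t,\tau\}}$. Average over $t$. ∎

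*Proof of Theorem 3.2.* The assumed bound on $T$ implies $T\ge\tau$. Summing Lemma A.1 and inserting Lemma A.2 gives
$$\frac1T\sum_t\mathbb E\|G_t\|_{S_1}\le\frac{3\Delta}{2\eta T}+8\omega(2\eta\tau)+18\sigma\sqrt{r/\tau}.$$
Each term is at most $\varepsilon/3$. For the middle term, use the linear branch of $\omega$ if $\rho=\sqrt r$, and the square-root branch otherwise. ∎

## B Proof of Theorem 3.3

**Normalization.** It suffices to prove the following statement for some small absolute $c$. Let $\Delta\le1$, $\varepsilon\le c\Delta$ and $\varepsilon\log(1+r\sigma^2/\varepsilon^2)\le c$. Put
$$w=\frac\varepsilon{\sqrt r}+\frac{\varepsilon^2}s,\qquad V=\frac\Delta\varepsilon,$$
and let $T_0\le cV/w$ and $T\le T_0(1+r\sigma^2/\varepsilon^2)$. Then, for $\beta$ and $\eta_t$ as in the theorem, there is an instance with gap $C_0\Delta$, smoothness $C_0$ and variance $\sigma^2$ on which $\min_{t\le T}\|G(U_t)\|_F\ge\varepsilon$ with probability at least $\frac12$. Here $C_0$ is absolute.

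To deduce the theorem, apply this statement to $(\Delta/L,\ 4C_0\varepsilon/L,\ C_0\sigma/L)$, multiply the instance by $L/C_0$, and decrease $c$.

**Notation.** We identify $\mathbb R^2$ with $\mathbb C$, and write $\operatorname{sgn}u=u/|u|$ with $\operatorname{sgn}0=0$. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants. The construction has an absolute parameter $K\ge4$. It is fixed in Section B.4, where the hidden constants do not depend on it. We choose $c$ last, so $Kw\le2K\varepsilon$ is as small as needed.

We use two published results.

- **Assouad (1983).** There are absolute constants $d_0,C_A$ and a map $\Gamma_0:\mathbb R\to\mathbb R^{d_0}$ with $\Gamma_0(0)=0$ and
$$|v-v'|^{1/2}\le|\Gamma_0(v)-\Gamma_0(v')|\le C_A|v-v'|^{1/2}.$$
- **Whitney extension** (Stein, 1970, Chapter VI, Theorem 4). Let a function $f$ and a vector field $g$ be given on a closed subset of $\mathbb R^N$. Suppose that $|f|,|g|\le M$, that $g$ is $M$-Lipschitz, and that $|f(P')-f(P)-\langle g(P),P'-P\rangle|\le M|P'-P|^2$. Then $f$ has a $C^1$ extension to $\mathbb R^N$ whose gradient extends $g$. The extension, its gradient and the Lipschitz constant of its gradient are bounded by $C_NM$.

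### B.1 Blocks

Let $d=d_0+6$ and
$$k=\Big\lfloor\frac r{10^5d}\Big\rfloor,\qquad p=2k\Big\lfloor\frac{m-1}{2kd}\Big\rfloor,\qquad\varsigma=\sqrt{p/k}.$$
Choose $r_0$ so that $k\ge16$. Then $k\asymp r$, $p\asymp m$, $\varsigma\asymp s$ and $\varsigma\ge100$.

Let $E\in\mathbb R^{p\times k}$ contain each of the rows $\pm e_1,\dots,\pm e_k$ equally often. Thus $E^\top\mathbf 1=0$ and $E^\top E=\varsigma^2I$. For $a,b\in\mathbb C$, let $[a,b]$ be the real $p\times(2k+2)$ matrix obtained from $(a\mathbf 1,\ bE)$ by splitting each column into its real and imaginary parts. Its rows have squared norm $|a|^2+|b|^2$. Its two parts have orthogonal row spaces and orthogonal column spaces, so
$$\operatorname{Orth}[\tilde a,\tilde b]=[\operatorname{sgn}\tilde a/\sqrt p,\ \operatorname{sgn}\tilde b/\varsigma].\tag{3}$$

Reserve the first row and the first two columns of $U$, and then $d$ blocks of size $p\times(2k+2)$, all on disjoint rows and columns. Let $x(U)\in\mathbb C$ consist of the first two entries of the first row. Let $a_j(U)\in\mathbb C$ be the mean of the first complex column of block $j$.

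Fix a smooth radial function $\Lambda$ on $\mathbb C$ that is nondecreasing in $|a|$ and equals $\log(|a|/\sqrt{1-|a|^2})$ for $|a|^2\in[\frac14,\frac34]$. The *coordinate* of block $j$ is $z_j(U)=\varsigma\Lambda(a_j(U))$.

We consider losses $\mathcal L_0(U)=F(x(U),z(U))$. We start from a point with $|x|=1$ whose blocks have the form $[a,b]$ with $|a|^2+|b|^2=1$. At such points the Riemannian gradient is block diagonal, with blocks of the form $[\tilde a,\tilde b]$. By (3), Algorithm 1 preserves this structure and orthogonalizes each block separately. Unused rows never move.

**Lemma B.1 (Block Step).** *Let a block $[a,b]$ take a step of size $\eta\le\frac12$ with input $[\tilde a,\tilde b]$ to $\operatorname{Orth}$. Its coordinate changes by $O(\eta)$. If $|z|\le1$, it changes by at most $2\eta$. If moreover $\operatorname{sgn}\tilde b=\pm\operatorname{sgn}b$, then $\pm(z'-z)\ge1.02\eta$.*

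*Proof.* The pair $(a,b)$ moves by $O(\eta/\varsigma)$, which gives the first claim. If $|z|\le1$, then $|a|^2,|b|^2\in[0.495,0.505]$, and
$$z'-z=\varsigma\log\frac{|a-\eta\operatorname{sgn}\tilde a/\sqrt p|}{|a|}-\varsigma\log\frac{|b-\eta\operatorname{sgn}\tilde b/\varsigma|}{|b|}.$$
The first term has modulus at most $1.45\eta/\sqrt k\le0.37\eta$. The second has modulus at most $1.45\eta$. When $\operatorname{sgn}\tilde b=\pm\operatorname{sgn}b$, it contributes at least $1.39\eta$ with sign $\pm$. ∎

The next lemma allows $F$ to have ripples of slope $\varepsilon$ and width $w$ in the coordinates $z$.

**Lemma B.2 (Smoothness).** *Suppose that $|\nabla F|\lesssim1$ and*
$$|\nabla F(P)-\nabla F(P')|\lesssim|P-P'|+\varepsilon\min\{1,|z-z'|/w\}\tag{4}$$
*for all $P=(x,z)$ and $P'=(x',z')$ with $|x|,|x'|\le1$. Then $\mathcal L_0$ satisfies (A2) on all of $\mathcal M$ with $L=O(1)$.*

*Proof.* Let $A$ be tangent at $U$, let $\alpha=\|A\|_{S_\infty}$, and let $U'=\Pi(U+A)$. Each row moves by at most $\alpha$, and hence so do $x$ and $a_j$. Normalization multiplies row $i$ by a factor in $[1-|A_i|^2/2,\,1]$. Therefore $|a_j'-a_j|\le\alpha/\sqrt p+r\alpha^2/(2p)$, and
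$$|z'-z|\lesssim\alpha/\sqrt r+\alpha^2/s.$$

We claim that $\nabla F$ changes by $O(\alpha)$. For $\alpha\ge1$ this follows from boundedness, and for $\varepsilon\le\alpha\le1$ it follows from (4). For $\alpha\le\varepsilon$ we have $|z'-z|\lesssim\alpha w/\varepsilon$, so (4) applies again.

For a row $i$ of block $j$, the row $G(U)_i$ is $\frac\varsigma p(I-U_iU_i^\top)$ applied to $\partial_{z_j}F\,\nabla\Lambda(a_j)$, placed in the first two columns of that block. This row is $O(\varsigma/p)$ and changes by $O(\alpha\varsigma/p)$. Together, these rows change by $O(\alpha/\sqrt k)$ in Frobenius norm, hence by $O(\alpha)$ in nuclear norm. The first row is $O(1)$ and changes by $O(\alpha)$. This proves the second inequality of (A2), and also $\|G\|_{S_1}\lesssim1$.

Finally, take $B=A$ in (2). Since $\|D_u-I\|_{S_\infty}\le u\alpha$, the derivative differs from $\langle G(U),A\rangle$ by $O(u\alpha^2)$. Integration gives the first inequality of (A2). ∎

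We assign the $d$ coordinates as follows:

- one *driver* $y$;
- two complex *feet* $q^0,q^1$, which use four coordinates;
- a *counter* $h\in\mathbb R^{d_0}$;
- one *tag*, on which $F$ does not depend.

A *strategy* acts as follows at each step $t$, knowing the past.

1. It draws the driver's block of $\hat G_t$ from at most two tangent matrices of the form $[\tilde a,\tilde b]$, with the correct mean and with variance at most $\sigma^2/2$. The first row receives its exact gradient. Algorithm 1 then updates the first row and the driver.
2. It moves each coordinate of the feet and the counter by at most $\eta_t$, within $[-1,1]$.

The partial derivatives of $F$ in the feet and the counter must vanish at every visited point. A strategy may give up at any time.

**Lemma B.3 (Steering).** *Let $F$ satisfy the hypotheses of Lemma B.2. For every strategy there is a loss with an oracle satisfying (A3) on which Algorithm 1 reproduces $(x_t,y_t,q^0_t,q^1_t,h_t)$ until the strategy gives up. At these iterates, the first row of the gradient is that of $\mathcal L_0$. The constants in (A1) and (A2) exceed those of $\mathcal L_0$ by an arbitrarily small amount.*

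*Proof.* The possible histories form a finite tree. Assign distinct tags in $(-1,1)$ to its nodes, changing by at most $\eta_t$ along an edge at step $t$.

Proceed from the root. On each edge, and for each block $[a,b]$ other than the driver, feed the algorithm the tangent matrix
$$H=R\,\big[(\mathrm i-\lambda/|a|^2)\,a,\ (\mathrm i+\lambda/|b|^2)\,b\big],\qquad R>0,\quad|\lambda|\le\lambda_0.$$
Both components are nonzero. As $\lambda\to\pm\infty$, the sign of the second tends to $\pm\operatorname{sgn}b$.

Take $\lambda_0$ large. Then take $R$ so large that the old momentum is a uniformly small perturbation of $(1+\beta)H$. The change of the coordinate is now continuous in $\lambda$. By Lemma B.1, it exceeds $\eta_t$ at $\lambda_0$ and is below $-\eta_t$ at $-\lambda_0$. Some $\lambda$ therefore gives the prescribed change.

Multiplying every $H$ by the same $\kappa>0$ changes no iterate. The nodes are distinct points of $\mathcal M$. Using bump functions, choose a smooth $\mathcal L_1$ whose Riemannian gradient at each node is the mean of $H$ over the outgoing edges. By the last paragraph of the proof of Lemma B.2, $\mathcal L_1$ satisfies (A2) with a finite constant.

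Take $\mathcal L=\mathcal L_0+\kappa\mathcal L_1$. At a node, the oracle draws an edge and returns the strategy's gradient plus $\kappa H$. Elsewhere it is exact. This oracle is unbiased, and its variance is at most $\sigma^2$ for small $\kappa$. If $\sigma=0$, the tree is a path and the oracle is exact. ∎

### B.2 The Loss

Let $\Gamma$ be the piecewise linear interpolation of $\Gamma_0$ on the grid $(4C_A)^{-2}\mathbb Z$. It is $O(1)$-Lipschitz, and $|\Gamma(v)|\le C_A|v|^{1/2}$. Since $|\Gamma-\Gamma_0|\le\frac14$,
$$|\Gamma(v)-\Gamma(v')|\ge\tfrac12|v-v'|^{1/2}\qquad\text{whenever }|v-v'|\ge1.\tag{5}$$

**Lemma B.4 (Counter).** *For any absolute $R_0\ge2$ there is a $C^1$ function $\Psi(\zeta,\xi)$ on $\{|\zeta|\le R_0\}\times\mathbb R^{d_0}$ with an $O(1)$-Lipschitz gradient such that*
$$|\Psi|\lesssim V,\qquad|\nabla\Psi|\lesssim\sqrt V,\qquad|\nabla_\zeta\Psi|\lesssim1.$$
*Moreover, $\nabla\Psi=(\nabla\arg\zeta,\,0)$ on the set*
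$$\mathcal K=\{(\varrho e^{\mathrm iv},\Gamma(v)):\tfrac12\le\varrho\le2,\ |v|\le V\}.$$

*Proof.* By (5), a point of $\mathcal K$ determines $v$. Prescribe the value $v$ and the gradient $(\nabla\arg\zeta,0)$ there. For two points with $|v-v'|\le1$, Whitney's Lipschitz and remainder conditions follow from Taylor's theorem for a branch of $\arg$. For $|v-v'|>1$, the gradients differ by at most $4$ and the remainder is at most $|v-v'|+8$, so (5) gives both conditions.

Divide the values by $V$ and the space variables by $\sqrt V$, extend, and scale back. This gives $\Phi$ with $|\Phi|\lesssim V$, $|\nabla\Phi|\lesssim\sqrt V$ and an $O(1)$-Lipschitz gradient.

Let $\psi(\xi)$ be a smooth cutoff with first and second derivatives $O(1)$. Let it equal $1$ within distance $1$ of $\Gamma([-V,V])$ and vanish beyond distance $3$. Set
$$\Psi(\zeta,\xi)=\Phi(0,\xi)+\psi(\xi)\big(\Phi(\zeta,\xi)-\Phi(0,\xi)\big).$$
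If $\xi\in\operatorname{supp}\psi$ and $|\zeta|\le R_0$, then $(\zeta,\xi)$ is within $O(1)$ of $\mathcal K$. Hence $\nabla\Phi$ and the difference in parentheses are $O(1)$ there. All claims follow from the product rule. ∎

Let $\mathrm{cl}:\mathbb R\to\mathbb R$ be smooth, compactly supported, and the identity on $[-20,20]$. Define the staircase
$$S(q)=\mathrm{cl}(q)-\frac w{2\pi}\sin\frac{2\pi q}w.$$
Both functions act separately on real and imaginary parts. On the lattice $w\mathbb Z[\mathrm i]$, within $[-1,1]^2$, we have $S(q)=q$ and $DS(q)=0$.

Let $\chi$ be smooth and $4$-periodic. Let it equal $0$ on $[-\frac12,\frac12]$ and $1$ on $[\frac32,\frac52]$, with nonzero derivative in between. With $W=1000w$, set
$$Y=K\Big(S(q^0)+\chi(y/W)\,w\,\mathrm{cl}\Big(\frac{S(q^1)-S(q^0)}w\Big)\Big),\qquad F=\varepsilon\,\Psi\Big(xY,\ \frac{C_Ah}{\sqrt\varepsilon}\Big).$$

We have $|Y|,|DY|\lesssim1$ and $|D^2Y|\lesssim1/w$, and we take $R_0>\sup|Y|$. As a function of $P=(x,z)$, the vector $\sqrt\varepsilon\,\nabla\Psi$ is bounded and $O(1)$-Lipschitz. This controls $\nabla_hF$.

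The other partial derivatives are products of two factors. The first is $\varepsilon\nabla_\zeta\Psi$, which is $O(\varepsilon)$ and $O(1)$-Lipschitz. The second is the Jacobian of $xY$, which is bounded and changes by $O(|P-P'|+\min\{1,|z-z'|/w\})$. Thus Lemma B.2 applies. Also $|F|\lesssim\varepsilon V=\Delta$, which gives (A1).

Our strategy keeps $\frac12\le|Y_t|\le2$. It tracks an argument $v_t\in[-V,V]$ of $x_tY_t$ and sets
$$h_t=\sqrt\varepsilon\,\Gamma(v_t)/C_A.\tag{6}$$
By Lemma B.4, at every visited point
$$\nabla F=\varepsilon\,\nabla(\arg x+\arg Y).\tag{7}$$
In particular, $\nabla_hF=0$, and the first row of the gradient is $\mathrm i\varepsilon x_t$, which has norm $\varepsilon$.

**Lemma B.5 (First Row).** *As long as (7) holds, $x_t=e^{\mathrm i\theta_t}$ with $0\le\theta_t-\theta_{t+1}\le2\eta_t$.*

*Proof.* Write the first row of $M_t$ as $\varepsilon x_tu_t$. Put $n_t=\mathrm i+\beta u_t$ and $f_t=1-\eta_t\operatorname{sgn}n_t$. Then
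$$x_{t+1}=x_t\operatorname{sgn}f_t,\qquad u_{t+1}=\mathrm i+\beta u_t\bar f_t/|f_t|,\qquad u_1=\mathrm i.$$
If $\operatorname{Im}u_t\ge0$, then $\operatorname{Im}(\beta u_t\bar f_t)=\beta\operatorname{Im}u_t+\eta_t\operatorname{Re}(\operatorname{sgn}n_t)\ge-\eta_t$. This gives $\operatorname{Im}u_{t+1}\ge1-\eta_t/(1-\eta_t)\ge0$. By induction $\operatorname{Im}n_t>0$ for all $t$, so $\arg f_t\in[-\arcsin\eta_t,0]$. ∎

We write $v_t=\theta_t+\varphi_t$, where $\varphi_t$ is an argument of $Y_t$. The strategy has three consecutive stages.

### B.3 Warm-up and Large Steps

The first stage consists of the steps $t\le T_0$ and the later steps with $\eta_t\ge4w$. Let $Q(\alpha)$ be a lattice point nearest to $e^{\mathrm i\alpha}/K$. Start with $\theta_1=\alpha_1=0$ and with the driver block $[1/\sqrt2,1/\sqrt2]$, so that $y=0$. Keep both feet at $Q(\alpha_t)$, where
$$\alpha_{t+1}=\begin{cases}\alpha_t+\theta_t-\theta_{t+1}&\text{if }\eta_t\ge4w,\\ \alpha_t&\text{otherwise.}\end{cases}$$
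When the feet move, they move by at most $2\eta_t/K+2w\le\eta_t$. They are equal and lie on the lattice, so all derivatives of $Y$ vanish. We return the exact driver gradient, which is zero, and the driver stays at rest.

Choose $\varphi_t$ within $Kw$ of $\alpha_t$. The sum $\theta_t+\alpha_t$ changes only on the at most $T_0$ steps with $\eta_t<4w$. Throughout this stage, therefore,
$$|v_t|\le8wT_0+Kw,\qquad|v_{t+1}-v_t|\le K\eta_t.\tag{8}$$
If $\sigma=0$, there is no further stage.

### B.4 Intermediate Steps

The second stage consists of the following steps with $\eta_{\min}\le\eta_t<4w$, where $\eta_{\min}$ is defined in (11). The step sizes are now nonincreasing. Let $\alpha_*$ and $v_*$ be the values of $\alpha$ and $v$ at the start of the stage. The strategy gives up if $|y|>\frac12$ or $|v-v_*|>1$. The *length* of a set of steps is the sum of their step sizes.

**Moving the feet.** Put $\gamma=10Kw$ and $Q_j=Q(\alpha_*+j\gamma)$, so that $|Q_{j+1}-Q_j|\le12w$. The feet will stay within $12w$ of each other. The cutoff $\mathrm{cl}$ is then inactive, and
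$$Y=K\big((1-\chi)S(q^0)+\chi S(q^1)\big).$$

Call the intervals $|y-2jW|\le W/2$ *flats*, their central halves *cores*, and the gaps between flats *ramps*. On a flat, $Y$ depends on only one foot, which we call *loaded*. The *level* $\ell$ is the index of the point $Q_\ell$ occupied by the loaded foot at the driver's latest visit to a core. Initially $\ell=0$.

The strategy is always in one of two modes, *climb* or *coast*. Whenever the driver is in a core and no foot is in transit, the unloaded foot sets out for $Q_{\ell+1}$ in climb mode, or for $Q_\ell$ in coast mode. It travels in a straight line, covering $\eta_t$ per step until it arrives.

A transit starts from $Q_{\ell-1}$, $Q_\ell$ or $Q_{\ell+1}$, so it has length at most $28w$. During it, the driver moves by at most $56w<W/4$ and remains on the same flat. Hence a foot is off the lattice only while $Y$ does not depend on it, and the derivatives of $F$ in the feet always vanish. The level never decreases, and we may choose
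$$\varphi_t=\alpha_*+\ell_t\gamma+O(\gamma).\tag{9}$$

**The driver's dynamics.** The driver block is $[a,b]$ with real $a,b>0$. Its gradient is $g_t\frac\varsigma p[b/a,-1]$, where $g_t=\partial_yF/b$. The oracle replaces $g_t$ by a random scalar $\hat g_t$. The resulting Frobenius variance is at most $3\operatorname{Var}(\hat g_t)/k$.

On flats $g_t=0$. On ramps, (7) gives
$$\partial_yF=\frac{\varepsilon\,\chi'(y/W)}W\cdot\frac{\operatorname{Im}(q^1\overline{q^0})}{|(1-\chi)q^0+\chi q^1|^2}.$$
This vanishes if the feet coincide. Otherwise their arguments differ by between $8Kw$ and $12Kw$. Then $|g_t|\asymp K\varepsilon|\chi'(y/W)|$, and $F$ increases toward the flat that loads the foot with the higher index. Fix $\bar g\asymp K\varepsilon$ such that $|g_t|\le\bar g$ always.

Starting from $\mu=0$, define
$$\nu_t=(1+\beta)\hat g_t+\mu_t,\qquad\mu_{t+1}=\beta\mu_t+\beta^2\hat g_t.\tag{10}$$
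The driver's input to $\operatorname{Orth}$ has $\tilde b=-\varsigma\nu_t/p$. By Lemma B.1, if $\nu_t\ne0$, then $y$ moves in the direction $-\operatorname{sgn}\nu_t$ by an amount in $[\eta_t,2\eta_t]$.

The rule for the feet has the following consequence.

**(★)** *Suppose the driver moves monotonically in climb mode. After length $O(W)$ it enters the core of a new flat, with no foot in transit. From then on, every ramp it meets is uphill, and every further core raises the level.*

**Pushes and kicks.** Call time $t$ *calm* if $|\mu_t|\le3\bar g$. At a calm time, the strategy can *push* the driver in a chosen direction. For an absolute constant $C_1\ge1$, set
$$\delta=\frac{\bar g}T,\qquad\tilde g_t=\frac{\pm\delta-\mu_t}{1+\beta},\qquad J_t=\frac{C_1\bar gW}{\eta_t},\qquad\pi_t=\frac{|g_t-\tilde g_t|}{J_t}\le\frac{5\eta_t}{C_1W}.$$
With probability $1-\pi_t$, the oracle returns $\hat g_t=\tilde g_t$. Then $\nu_t=\pm\delta$ has the chosen sign, and $|\mu_{t+1}|\le(|\mu_t|+\delta)/2$, so the next time is calm. With probability $\pi_t$, it returns $\tilde g_t+J_t\operatorname{sgn}(g_t-\tilde g_t)$, which we call a *kick*.

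The mean is $g_t$, and the variance is at most $5\bar gJ_t$. The Frobenius variance is therefore at most $\sigma^2/2$ as long as
$$\eta_t\ge\eta_{\min}:=\frac{30C_1\bar g^2W}{k\sigma^2}.\tag{11}$$

**Attempts.** The strategy performs a sequence of *attempts*. Each begins at a calm time and has two phases.

1. In climb mode, push toward larger $y$ until the level rises.
2. Switch to coast mode at that moment, before a new transit starts. Push toward $y=0$ until $|y|\le W/4$ and $v\le v_*$.

If a kick occurs in either phase, the attempt *fails*. The strategy then uses climb mode and exact gradients until the next calm time. We call this the *recovery*, and we count it as part of the failed attempt.

**Lemma B.6 (Attempts).** *For a suitable absolute $C_1$, each attempt fails with conditional probability at most $\frac12$. Its first phase and its recovery have length $O(W)$.*

*Proof.* By (★), the first phase has length $O(W)$, so its kick probabilities sum to $O(1/C_1)$. In the second phase, the feet coincide before the driver leaves its flat, so $g_t=0$ throughout. The geometric decay of $|\mu_t|$ gives $\sum|\tilde g_t|\le6\bar g+2\delta T=8\bar g$. These kick probabilities also sum to $O(1/C_1)$. This fixes $C_1$.

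During a recovery, $|\mu_t|>3\bar g$. By (10), both $\nu_t$ and $\mu_{t+1}$ have the sign of $\mu_t$, so the driver moves monotonically. Consider the quantity $\eta_t|\mu_t|$. Since the step sizes are nonincreasing, it starts at no more than $2C_1\bar gW$, and it grows by at most $\eta_t\bar g$ per step.

By (★), after length $O(W)$ we have $g_t\mu_t\le0$ at every step. From then on,
$$|\mu_{t+1}|=\beta|\mu_t|-\beta^2|g_t|\le|\mu_t|-|g_t|,$$
because $|\mu_t|\ge(1+\beta)|g_t|$. On the central half of an uphill ramp, $|g_t|\gtrsim\bar g$. Each ramp crossed thus lowers $\eta_t|\mu_t|$ by at least a constant times $\bar gW$. Only $O(1)$ ramps can be crossed. ∎

**Lemma B.7 (Confinement).** *For a suitable absolute $K$ and small $c$, the strategy gives up with probability at most $\frac12$.*

*Proof.* Count an attempt that is cut short without a kick as a success. Pad the sequence with successes so that it has $T$ attempts. Let $u=8\log(2T^2)$.

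By Lemma B.6 and Hoeffding's inequality, $N$ given consecutive attempts contain fewer than $N/4$ successes with probability at most $e^{-N/8}$. By a union bound, with probability at least $\frac12$ every window of $N\ge u$ attempts contains at least $N/4$ successes. We work on this event. The bounds below hold up to and including the first time at which the strategy would give up.

Split the attempts into *episodes*, each ending with its first success or with the end of the stage. Any $j$ consecutive episodes contain at most $4j+u$ attempts. Every episode starts with $|y|\le W/4$ and $v\le v_*$, and every completed episode raises the level.

Call a kick-free coasting step *idle* if it starts from $|y|\le W/4$. Idle steps occur only when $v>v_*$.

Consider an episode with $N$ attempts. Its first phases, kicks and recoveries have total length $O(NW)$. Kick-free coasting steps never increase $\max\{|y|,8w\}$, and those that are not idle decrease it by at least $\eta_t$. Hence $|y|=O(NW)$ throughout the episode, and its non-idle steps have total length at most $C_2NW$ for an absolute $C_2$.

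The level is constant while coasting, so it rises by $O(N)$ during the episode. Since $\theta_t$ is nonincreasing and $N\le u+4$, (9) gives
$$|y_t|=O(uW),\qquad v_t\le v_*+O(u\gamma).$$

For a lower bound on $v_t$, let $t'\le t$ be the last time with $v_{t'}\ge v_*$. No step strictly between $t'$ and $t$ is idle. If $[t',t]$ meets $j$ episodes, the level rises by at least $j-2$ on this interval. By (9) and Lemma B.5,
$$v_t\ge v_*+j\gamma-O(\gamma)-2C_2(4j+u)W-8w.$$
Fix $K=\max\{4,800C_2\}$, so that $\gamma\ge8C_2W$. Then $v_t\ge v_*-O(u\gamma)$.

Finally, $V\le1/\varepsilon\le2/w$, so
$$uw\lesssim w\log(1/w)+\varepsilon\log(1+r\sigma^2/\varepsilon^2).$$
The right side tends to zero with $c$. For small $c$ we obtain $|y_t|\le\frac12$ and $|v_t-v_*|\le1$, so the strategy does not give up. ∎

### B.5 Small Steps

The third stage consists of all remaining steps. By (11), they satisfy
$$\eta_t<\min\{4w,\eta_{\min}\}\lesssim\frac w{1+r\sigma^2/\varepsilon^2},$$
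so their total length is $O(wT_0)$.

The strategy returns exact gradients, completes any transit in progress, and then freezes both feet on the lattice. Whatever the driver does, the derivatives in the feet vanish, and $\varphi_t$ varies by $O(\gamma)$. By Lemma B.5, $\theta_t$ varies by $O(wT_0)$.

*Proof of Theorem 3.3.* It remains to check that the counter rule (6) is admissible. Until the strategy gives up, (8) and the bounds for the last two stages yield
$$|v_t|\le O(wT_0)+2\le V,$$
because $wT_0\le cV$ and $V\ge1/c$. Hence $|h_t|\le\sqrt{\varepsilon V}\le1$. Also $|Y_t|=1+O(w)$.

Next, $|v_{t+1}-v_t|\lesssim\eta_t$ at every step. In the first stage this is (8). Later it holds because $Y$ is $O(1)$-Lipschitz and $x$, $y$ and the feet move by $O(\eta_t)$. Therefore $|h_{t+1}-h_t|\lesssim\sqrt\varepsilon\,\eta_t$, which is at most $\eta_t$ for small $c$.

We have thus defined a strategy, and by Lemma B.7 it reaches time $T$ with probability at least $\frac12$. Lemma B.3 turns it into an instance with gap $O(\Delta)$, smoothness $O(1)$ and variance at most $\sigma^2$. By (7), on that event the first row of $G(U_t)$ has norm $\varepsilon$ for every $t\le T$. If $\sigma=0$, only the first stage occurs and the conclusion is deterministic. ∎
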